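# Achieving Minimax-Optimal Regret and Violation in Infinite Horizon Average Reward Constrained MDP with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax rate for learning an infinite horizon average reward linear constrained Markov decision process (CMDP). Let $d$ be the feature dimension, $T$ the number of interactions, and $H$ a known bound on the bias spans of the optimal policy. Ghosh, Zhou and Shroff (2023) obtain $\tilde O(H\sqrt{d^3T})$ regret and violation with an inefficient algorithm, provided that the optimal policy is a soft-max policy. We give a polynomial-time algorithm with $\tilde O(d\sqrt{HT})$ regret and violation once $T$ exceeds a polynomial in $d$ and $H$. It needs neither a soft-max optimal policy, nor Slater's condition, nor mixing. A lower bound of $\Omega(d\sqrt{HT})$ holds for both quantities.

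## 1 Introduction

An agent that operates without resets must often maximize its long-run average reward while keeping a long-run average utility above a threshold. The linear CMDP is a basic model of this task when the state space is large or infinite.

Ghosh et al. (2023) gave the first guarantees for this model. Their Theorem 1 bounds regret and violation by $\tilde O(H\sqrt{d^3T})$. It relies on an optimization problem with no known efficient solver, and on the optimal policy being soft-max with a bounded parameter. Their efficient algorithm without mixing has rate $T^{3/4}$ under Slater's condition. Yu, Baek and Lee (2026) improved this to $T^{2/3}$, and Yu, Bae and Lee (2026) reached $\sqrt T$ in the tabular case, both under Slater's condition. Even without a constraint, the best published bound we know of for average reward linear MDPs is $\tilde O(H\sqrt{d^3T})$ (Hong and Tewari, 2025). This exceeds the lower bound of Wu et al. (2022) by a factor $\sqrt{dH}$. We therefore ask:

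*What is the optimal dependence on $d$, $H$ and $T$ in average reward linear CMDPs, and can it be attained in polynomial time?*

**Contribution.**

- Algorithm 1 has $\tilde O(d\sqrt{HT})$ regret and violation for $T\ge\mathrm{poly}(d,H)$ (Theorem 1). *This improves Theorem 1 of Ghosh et al. (2023) by a factor $\sqrt{dH}$, removes its soft-max assumption, and is achieved in polynomial time.* The burn-in polynomial has a large degree.
- The instance of Wu et al. (2022) shows that the rate is optimal for regret and for violation (Theorem 2).
- The main new step is an optimal stopping construction. It splits every value function of the algorithm into a deterministic function and a remainder that has small variance along the whole past trajectory. The covering number of the value function class then drops out of the leading term.

Appendix A discusses related work and the ideas we borrow.

## 2 Preliminaries

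The CMDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, a transition kernel $P$, deterministic reward and utility functions $r,g:\mathcal S\times\mathcal A\to[0,1]$, and a known threshold $b\in[0,1]$. At time $t$ the agent sees $x_t$, plays $a_t$, observes $r(x_t,a_t)$ and $g(x_t,a_t)$, and moves to $x_{t+1}\sim P(\cdot|x_t,a_t)$. We write $PF(x,a)=\int F(x')P(dx'|x,a)$, $y_+=\max\{y,0\}$ and $[y]_0^c=\min\{y_+,c\}$.

**The Problem.** The goal is to maximize the average reward subject to the average utility being at least $b$. The benchmark is that of Ghosh et al. (2023).

**Assumption 1.** *There are a stationary policy $\pi^*$, constants $J_r^*$ and $J_g^*\ge b$, and bounded measurable functions $v_r^*,v_g^*$ such that, for $\diamond=r,g$ and all $x$,*
$$J_\diamond^*+v_\diamond^*(x)=\sum_a\pi^*(a|x)\big[\diamond(x,a)+Pv_\diamond^*(x,a)\big].\tag{1}$$

One thinks of $\pi^*$ as optimal, but we never use its optimality. The agent knows an integer $H\ge1$ bounding both spans $\sup v_\diamond^*-\inf v_\diamond^*$. We shift $v_r^*$ and $v_g^*$ into $[0,H]$.

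**Learning Metric.**
$$\mathrm{Regret}(T)=\sum_{t\le T}\big(J_r^*-r(x_t,a_t)\big),\qquad \mathrm{Violation}(T)=\sum_{t\le T}\big(b-g(x_t,a_t)\big).$$

**Linear Function Approximation.**

**Assumption 2.** *There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ such that $r=\phi^\top\theta_r$, $g=\phi^\top\theta_g$ and $P(\cdot|x,a)=\phi(x,a)^\top\mu(\cdot)$. The vectors $\theta_\diamond$ and the signed measures $\mu$ are unknown. They satisfy $\|\theta_\diamond\|\le\sqrt d$ and $\|w(F)\|\le\sqrt d\,\|F\|_\infty$, where $w(F)=\int F\,d\mu$.*

Thus $PF=\phi^\top w(F)$, and $\phi$ never vanishes. Let $\phi_t=\phi(x_t,a_t)$.

## 3 Optimism-Based Algorithm

### 3.1 Our Approach

We keep a target $J$ for the average reward and treat $r-J$ and $g-b$ symmetrically. A multiplier weights these two objectives and moves slightly at every step. We include it in the state, so that the planner anticipates its movement.

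This produces many value functions, each with its own variance, and we cannot tune regression weights to all of them. We instead use weights that depend only on the features. They give the optimal error for one *fixed* value function (Lemma 12). A union bound over all value functions would lose a factor $d$. Three devices remove this loss.

1. *Optimal stopping.* Before following its plan, the agent may take detour steps at a small charge $\kappa$. Each value function then becomes the value $V$ of a stopping problem. Let $W$ be the value of the same problem with payoff zero. A suitable truncation of $V-W$ is almost a supermartingale along any trajectory that nearly meets both targets on most short windows. Hence it has small total variance.
2. *Counters.* Two short counters record the windows on which a target is missed. Each overflow widens the confidence sets, but it also produces a negative term in the dual analysis that pays for the widening.
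3. *Exploration test.* A small amount of explicit exploration makes $W$ close to a deterministic function along the trajectory.

### 3.2 Algorithm

Fix $T\ge3$ and $\delta\in(0,1)$. With absolute constants $C_1,C_2$, set
$$\iota=\log(T/\delta),\quad \ell=\lceil C_1d^2\iota\rceil,\quad \kappa=1/\ell,\quad D=2H,\quad R=d\ell H,\quad L=\ell R,$$
$$\gamma=1-1/L,\quad n=L\lceil\iota\rceil,\quad \alpha=\kappa/(40L),\quad K=\lceil\sqrt{T/H}\rceil,\quad N=HK.$$

**Coarse estimates.** Let $\Lambda_t=I+\sum_{\tau<t}\phi_\tau\phi_\tau^\top$ and, for $\diamond=r,g$,
$$\hat P_tF=\phi^\top\Lambda_t^{-1}\sum_{\tau<t}\phi_\tau F(x_{\tau+1}),\qquad e_t=4\sqrt\ell\,\|\phi\|_{\Lambda_t^{-1}},$$
$$\hat\diamond_t=\Big[\phi^\top\Lambda_t^{-1}\sum_{\tau<t}\phi_\tau\,{\diamond}(x_\tau,a_\tau)+\sqrt d\,\|\phi\|_{\Lambda_t^{-1}}\Big]_0^1.$$
The uncertainty reachable within $i$ steps is estimated by $X_{t,0}=0$ and
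$$X_{t,i+1}(x)=\Big[\max_a\,(2e_t+\hat P_tX_{t,i})(x,a)\Big]_0^1.\tag{2}$$

**Fine estimates.** Let $\Sigma_1=I$, $\omega_t=\|\phi_t\|_{\Sigma_t^{-1}}$ and $\Sigma_{t+1}=\Sigma_t+\phi_t\phi_t^\top/\omega_t$. Define
$$\tilde P_tF=\phi^\top\Sigma_t^{-1}\sum_{\tau<t}\frac{\phi_\tau F(x_{\tau+1})}{\omega_\tau},\qquad \Gamma_t=C_2\sqrt{H(T\iota+\ell m_t)}\;\|\phi\|_{\Sigma_t^{-1}}.$$
Here $m_t$ counts the overflow steps and detour steps before time $t$, as defined in Algorithm 1.

**Dual state.** This is a pair $s=(z,q)\in\{0,\dots,N\}\times\{0,\dots,R\}^2$, with multipliers
$$p(z)=(z/N,\,1-z/N),\qquad \lambda(s)=p(z)+q/N.$$
For $f\in[-1,1]^2$, we write $\xi\sim f$ for two independent random signs with means $f_1,f_2$. The successor $s\oplus\xi$ has coordinates
$$z'=[z+(\xi_2-\xi_1)/2]_0^N,\qquad q_j'=[q_j-\xi_j]_0^R.$$

**Plans.** A plan made at time $t$ with target $J$ uses $f=(\hat r_t-J,\ \hat g_t-b)$. For a payoff $G:\mathcal S\to[0,D]$, let $\mathrm{Stop}_z(G)=F_n$, where $F_0=0$ and
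$$F_{i+1}(x)=\max\Big\{G(x),\ \Big[\max_a\,\big(p(z)^\top f-\kappa+\gamma\hat P_tF_i\big)(x,a)\Big]_0^L\Big\}.\tag{3}$$
For numbers $V,W\ge0$, put $W'=(1-\kappa)\min\{V,W\}$ and
$$\Psi(V,W)=\min\{W',D\}+\min\{V-W',D\}.$$
The map $\Psi$ is $3$-Lipschitz in each argument, and
$$\min\{V,D\}\le\Psi(V,W)\le\min\{V,2D\}.\tag{4}$$
The plan sets $W_z=\mathrm{Stop}_z(0)$ and $U_{N+1}\equiv D$. For $h=N,\dots,1$ and every $s=(z,q)$ it computes
$$Q_h(x,s,a)=\lambda(s)^\top f(x,a)+\mathbb E_{\xi\sim f(x,a)}\tilde P_t[U_{h+1}(\cdot,s\oplus\xi)](x,a)+\Gamma_t(x,a)+4/K,$$
$$G_h=[\max_aQ_h]_0^D,\qquad V_h(\cdot,s)=\mathrm{Stop}_z(G_h(\cdot,s)),\qquad U_h(\cdot,s)=\Psi(V_h(\cdot,s),W_z).$$

---

**Algorithm 1** Primal-Dual Value Iteration with Optimal Stopping

Start with $J=1$, $z=0$, $q=0$ and no plan. At each time $t$ outside an exploration episode:

1. If $X_{t,i}(x_t)>\alpha$ for some $i\le n+1$, discard the plan and run an episode of $i$ **exploration steps**. For $j=i,\dots,1$, play the maximizer defining $X_{t,j}$ at the current state. Then return to line 1.
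2. If there is no plan, or $h=N+1$, or $\det\Lambda_t$ or $\det\Sigma_t$ has more than doubled since the plan was made, make a new plan and set $h=1$.
3. While $V_h(x_t,s)=0$, $\max_aQ_h(x_t,s,a)<0$ and $J>0$: lower $J$ by $1/K$, make a new plan, and set $h=1$.
4. If $V_h(x_t,s)=G_h(x_t,s)$, take a **regular step**. Play $a_t\in\arg\max_aQ_h(x_t,s,a)$ and draw $\xi_t\sim f(x_t,a_t)$. Call it an **overflow step** if $q_j=R$ and $\xi_{t,j}=-1$ for some $j$. Set $s\leftarrow s\oplus\xi_t$ and $h\leftarrow h+1$.
5. Otherwise take a **detour step**. Play the maximizer in the last iteration of (3) defining $V_h(x_t,s)$, and draw $\xi_t\sim f(x_t,a_t)$. With probability $1/L$, **jump**: set $z\leftarrow[z+L(\xi_{t,2}-\xi_{t,1})/2]_0^N$. Leave $q$ and $h$ unchanged.

---

Functions are stored through their regression vectors and evaluated only at visited states. There are at most $T+K$ plans, each with $O(N^2R^2n)$ regressions. In the regime of Theorem 1, the number of arithmetic operations is therefore polynomial in $d$, $T$ and $|\mathcal A|$, and independent of $|\mathcal S|$.

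### 3.3 Main Results

**Theorem 1.** *There are absolute constants $C_1,C_2,C_3,C$ such that the following holds under Assumptions 1 and 2. If $T\ge C_3d^{64}H^{10}\iota^{34}$, then with probability at least $1-\delta$, Algorithm 1 satisfies, for all $T'\le T$,*
$$\max\{\mathrm{Regret}(T'),\ \mathrm{Violation}(T')\}\le C\,d\sqrt{HT}\,\log^2(T/\delta).$$

The next result transfers the known lower bound of Wu et al. (2022) to our normalization and to the violation. We include it to make the comparison exact.

**Theorem 2.** *Let $d\ge4$, $H\ge3$ and $T\ge d^2H$. For every algorithm there is an instance satisfying Assumptions 1 and 2, with $2^{d-2}$ actions, on which*
$$\mathbb E\,\mathrm{Regret}(T)=\mathbb E\,\mathrm{Violation}(T)\ge d\sqrt{HT}/400.$$

**Remark 1 (different spans).** Suppose the spans are bounded by positive integers $H_r\le H_g$. Multiply $g$ and $b$ by $H_r/H_g$ and apply Theorem 1. The regret is $\tilde O(d\sqrt{H_rT})$ and the violation is $\tilde O(dH_g\sqrt{T/H_r})$. The other case is symmetric. Thus each of the two separate bounds $\tilde O(H_\diamond\sqrt{d^3T})$ of Ghosh et al. (2023) improves.

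**Remark 2 (zero violation).** Suppose some policy satisfies (1) for $g$ with span at most $H$ and gain at least $b+\epsilon$, where $\epsilon>0$ is known. Let $\mathcal B$ be the bound in Theorem 1, and suppose $T_1=\lceil2\mathcal B/\epsilon\rceil\le T$. Run Algorithm 1 for $T_1$ steps with reward $0$ and threshold $b+\epsilon$, then restart it on the original problem. With probability $1-2\delta$, the final violation is at most $2\mathcal B-\epsilon T_1\le0$, and the regret is at most $T_1+\mathcal B$. This does not use the Bellman equation for every stationary policy, which Ghosh et al. (2023) assume for zero violation.

## 4 Conclusion and Future Work

For long horizons, the minimax regret and violation in average reward linear CMDPs are $\tilde\Theta(d\sqrt{HT})$, and a polynomial-time algorithm attains this rate. The burn-in and the running time are far from practical, and we have not optimized them. We leave open the optimal rate for short horizons, for small action sets and for many constraints, as well as adaptation to an unknown $H$.

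## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits.
- Agarwal, Jin, Zhang (2023). VOQL: Towards optimal regret in model-free RL with nonlinear function approximation.
- Azar, Osband, Munos (2017). Minimax regret bounds for reinforcement learning.
- Boone, Zhang (2024). Achieving tractable minimax optimal regret in average reward MDPs. arXiv:2406.01234.
- Calvo-Fullana, Paternain, Chamon, Ribeiro (2021). State augmented constrained reinforcement learning.
- Chae, Hong, Zhang, Tewari, Lee (2025). Learning infinite-horizon average-reward linear mixture MDPs of bounded span. arXiv:2410.14992.
- Chen, Jain, Luo (2022). Learning infinite-horizon average-reward Markov decision processes with constraints.
- Cohen, Peng (2015). $\ell_p$ row sampling by Lewis weights.
- Fruit, Pirotta, Lazaric, Ortner (2018). Efficient bias-span-constrained exploration-exploitation in reinforcement learning.
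- Ghosh, Zhou, Shroff (2023). Achieving sub-linear regret in infinite horizon average reward constrained MDP with linear function approximation.
- He, Zhao, Zhou, Gu (2023). Nearly minimax optimal reinforcement learning for linear Markov decision processes.
- He, Zhou, Zhang, Gu (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions.
- Hong, Chae, Zhang, Lee, Tewari (2025). Reinforcement learning for infinite-horizon average-reward linear MDPs via approximation by discounted-reward MDPs. arXiv:2405.15050.
- Hong, Tewari (2025). A computationally efficient algorithm for infinite-horizon average-reward linear MDPs. arXiv:2504.11997.
- Jin, Yang, Wang, Jordan (2020). Provably efficient reinforcement learning with linear function approximation.
- Kearns, Singh (2002). Near-optimal reinforcement learning in polynomial time.
- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces.
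- Sootla et al. (2022). Sauté RL: Almost surely safe reinforcement learning using state augmentation.
- Wang, Du, Yang, Salakhutdinov (2020). On reward-free reinforcement learning with linear function approximation.
- Wei, Jafarnia-Jahromi, Luo, Jain (2021). Learning infinite-horizon average-reward MDPs with linear function approximation. arXiv:2007.11849.
- Wu, Zhou, Gu (2022). Nearly minimax optimal regret for learning infinite-horizon average-reward MDPs with linear function approximation. arXiv:2102.07301.
- Yu, Bae, Lee (2026). Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093.
- Yu, Baek, Lee (2026). Learning weakly communicating average-reward CMDPs: Strong duality and improved regret. arXiv:2605.11586.
- Yu, Wei, Lee (2026). Rate-optimal algorithm for adversarial linear CMDPs. arXiv:2610.00927.
- Zhao, He, Zhou, Zhang, Gu (2023). Variance-dependent regret bounds for linear bandits and reinforcement learning. arXiv:2302.10371.
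- Zhou (2026). Square-root bounds for strong regret and violation in linear CMDPs without strict feasibility. arXiv:2612.37497.
- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent.

**Organization of Appendix.** Appendices A and B compare our results with earlier work. Appendix C proves Theorem 1, and Appendix D proves Theorem 2.

## A Related Work

Chen et al. (2022) study weakly communicating tabular CMDPs, with rate $T^{2/3}$ efficiently and $\sqrt T$ inefficiently. Yu, Wei and Lee (2026) and Zhou (2026) dispense with Slater's condition in episodic linear CMDPs. Without constraints, optimal average reward rates are known for tabular MDPs (Boone and Zhang, 2024) and linear mixture MDPs (Chae et al., 2025). For linear MDPs, the rate $\tilde O(H\sqrt{d^3T})$ is due to Wei et al. (2021), and was made efficient by Hong et al. (2025) and Hong and Tewari (2025).

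We borrow the following ideas.

- Dual or budget variables are placed in the state by Calvo-Fullana et al. (2021) and Sootla et al. (2022). The closest algorithm to ours is that of Yu, Bae and Lee (2026), which combines state augmentation with clipped finite-horizon value iteration.
- Clipping comes from Fruit et al. (2018) and Hong et al. (2025). Lowering a threshold only at visited states is related to Hong and Tewari (2025).
- Splitting an estimate into a fixed function and a low-variance remainder underlies optimal episodic rates (Azar et al., 2017; Agarwal et al., 2023; He et al., 2023). There the fixed function is the optimal value function. Here it is constructed by optimal stopping.
- Weights based on the elliptical norm appear in He et al. (2022), and Zhao et al. (2023) use them to adapt to unknown variances. Ours are an online form of $\ell_1$ Lewis weights (Cohen and Peng, 2015). The martingale bound in Lemma 12 is in the style of Pinelis (1994).
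- The exploration test follows Kearns and Singh (2002) and Wang et al. (2020). The dual updates are projected gradient steps (Zinkevich, 2003).

## B Summary of Results in a Table

| Work | Rate, up to logarithms | Efficient | Further conditions |
|---|---|---|---|
| Ghosh et al., Theorem 1 | $H\sqrt{d^3T}$ | No | Soft-max optimal policy |
| Ghosh et al., Theorem 2 | $T^{3/4}$ † | Yes | Slater |
| Ghosh et al., Theorem 3 | $\sqrt T$ † | Yes | Slater, uniform mixing, exploratory features |
| Yu, Baek, Lee | $T^{2/3}$ † | For finite $\mathcal S$ | Slater, weakly communicating |
| Yu, Bae, Lee | $\sqrt T$ † | Yes | Tabular, Slater, weakly communicating |
| Hong, Tewari | $H\sqrt{d^3T}$ | Yes | No constraint |
| **Theorem 1** | $d\sqrt{HT}$ | Yes | $T\ge\mathrm{poly}(d,H)$ |

† Only the dependence on $T$ is shown.

## C Proof of Theorem 1

**Notations.** We write $A\lesssim A'$ if $A\le CA'$ for an absolute constant $C$. The constants $C_1,C_2,C_3$ are chosen large, in this order. Hidden constants in Lemmas 1–5 do not depend on $C_2$. Since $L=d\ell^2H$, the condition on $T$ gives
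$$\sqrt T\ge C'd\,\ell^3L^5\iota^4,\tag{5}$$
where $C'$ is as large as we wish. Also $\sqrt{HT}\le N\le2\sqrt{HT}$, $2D\le L$ and $2R\le L^2\le N$.

Ties are broken in a fixed order. The history up to $x_t$ then determines the plan, the type of step and $a_t$. We write $\mathbb E_t$ and $\mathrm{Var}_t$ for conditioning on it. Given this history, $x_{t+1}$, $\xi_t$ and the jump are independent.

For $z$ and a target $J$, let $\rho=p(z)^\top(r-J,\ g-b)$, so that $|\rho|\le1$. For a payoff $G:\mathcal S\to[0,D]$, let $\bar F$ be the unique bounded solution of the exact stopping equation
$$\bar F(x)=\max\Big\{G(x),\ \max_a\,(\rho-\kappa+\gamma P\bar F)(x,a)\Big\}.\tag{6}$$
The right side is a monotone $\gamma$-contraction that preserves $[0,L]$. Hence $\bar F$ takes values in $[0,L]$ and is monotone in $G$. Let $\bar W=\bar W_{z,J}$ be the solution for $G=0$, and define its gap
$$\Delta(x,a)=\bar W(x)-(\rho-\kappa+\gamma P\bar W)(x,a)\ge0.$$
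*The functions $\bar W_{z,J}$ are deterministic*, and there are at most $(N+1)(K+1)\le9T$ of them.

Below we invoke ten concentration events, each with failure probability $\delta/10$. Lemmas 1–8 hold on their intersection.

### C.1 Outline and Key Lemmas

The first three lemmas show that the coarse estimates are accurate near the trajectory.

**Lemma 1.** *For all $t$ and $i$, and every iterate $F_i$ of (3) in a plan made at time $t$,*
$$|(\hat P_t-P)X_{t,i}|\le e_t,\qquad |(\hat P_t-P)F_i|\le Le_t,\qquad 0\le\hat\diamond_t-\diamond\le2\sqrt d\,\|\phi\|_{\Lambda_t^{-1}}\le e_t.$$

**Lemma 2.** *There are at most $\sqrt T$ exploration steps.*

**Lemma 3.** *Consider a plan made at time $t$. Let $\tau$ be a non-exploration step such that $\tau<t$ or the plan is used at $\tau$. Then $e_t(x_\tau,a)\le2\alpha$ for all $a$. Moreover, each run of (3) in the plan and the corresponding solution of (6) satisfy, for $i\in\{n-1,n\}$ and all $a$,*
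$$|F_i-\bar F|(x_\tau)\le\kappa/8,\qquad P|F_i-\bar F|(x_\tau,a)\le\kappa/8.$$

The next two lemmas are the core of the proof. Lemma 4 holds for *every* $z$, although each past action was chosen for just one multiplier.

**Lemma 4.** *For a plan made at time $t$ with target $J$, and every $z$,*
$$\sum_{\tau<t}\Delta(x_\tau,a_\tau)\,\mathbf 1\{\bar W(x_\tau)\le2R\}\lesssim\kappa T+m_t.$$

**Lemma 5.** *Every function $U=U_h(\cdot,s)$ in a plan made at time $t$ satisfies $|\tilde P_tU-PU|\le\Gamma_t$ on $\mathcal S\times\mathcal A$.*

**Lemma 6.** *The target always satisfies $J\ge J_r^*-1/K$. At every regular step, $\max_aQ_h(x_t,s,a)\ge0$.*

Fix $T'\le T$. In Lemmas 7 and 8, their proofs, and Section C.10, sums and counts are over $t\le T'$. Let $T_d$ and $T_o$ count the detour and overflow steps. Let $B$ be the sum, over regular steps, of the plan's bonus $\Gamma$ at $(x_t,a_t)$. Let $s_t=(z_t,q_t)$ be the dual state before step $t$, and let $f_t=f(x_t,a_t)$ for the plan in use. Put
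$$\mathcal L_t=\lambda(s_t)^\top f_t\ \text{ on regular steps},\qquad \mathcal L_t=p(z_t)^\top f_t\ \text{ on detour steps}.$$
On exploration steps put $f_t=0$ and $\mathcal L_t=0$.

**Lemma 7.** $-\sum_t\mathcal L_t\le C(N\iota+B+L^2T_d/N)-\kappa T_d/2.$

**Lemma 8.** *For $j=1,2$,* $\ \sum_t(\mathcal L_t-f_{t,j})\le C(N\iota+L^2T_d/N)-RT_o/N.$

Section C.10 combines these bounds. The supporting Lemmas 9–12 are in Section C.11.

### C.2 Proof of Lemma 1

Each function $X_{t,i}$, $F_i$ or $U_h(\cdot,s)$ is a fixed formula in the following parameters:

- the target $J$ and the multipliers $p,\lambda$;
- the two regression vectors defining $\hat r_t,\hat g_t$;
- the matrix $\Lambda_t^{-1/2}$ and the multiple of $\Sigma_t^{-1/2}$ defining $\Gamma_t$;
- at most six further regression vectors: four for the successors $s\oplus\xi$, one for $V_h$, and one for $W_z$.

For $\tau<t$ we have $\|\Sigma_t^{-1}\phi_\tau\|\le\|\phi_\tau\|_{\Sigma_t^{-1}}\le\omega_\tau$. With (5), this bounds every parameter by $T^2$ deterministically. The formulas use sums, products, norms, maxima and minima. They are therefore Lipschitz in the parameters, in sup norm, with a constant polynomial in $T$.

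So the three kinds of functions lie in three deterministic classes with ranges $[0,1]$, $[0,L]$ and $[0,2D]$. Each class has a $T^{-2}$-cover of size at most $\mathcal N$, where $\log\mathcal N\lesssim d^2\log T$ with a constant independent of $C_1$. Choose $C_1$ so that $\ell\ge d\log(T+1)+\log(10\mathcal N/\delta)$.

We have
$$(\hat P_t-P)F=\phi^\top\Lambda_t^{-1}\Big(\sum_{\tau<t}\phi_\tau\big(F(x_{\tau+1})-PF(x_\tau,a_\tau)\big)-w(F)\Big).$$
Apply Lemma 10(a) to the first two classes, with $c=1$ and $c=L$. The $\Lambda_t^{-1}$-norm of the bracket is at most $2c\sqrt\ell+1+c\sqrt d\le4c\sqrt\ell$. This proves the first two claims.

The regression error for $\diamond$ is $-\phi^\top\Lambda_t^{-1}\theta_\diamond$. Its size is at most $\sqrt d\,\|\phi\|_{\Lambda_t^{-1}}$, which gives the third claim. ∎

### C.3 Proof of Lemma 2

By Lemma 1, the maximizer $a$ in (2) satisfies
$$X_{t,j+1}(x)\le3e_t(x,a)+PX_{t,j}(x,a).$$
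Telescope this over each of the $E$ completed episodes. We obtain $\alpha E\le\sum3e_t(x_\tau,a_\tau)+M$. Here $\tau$ runs over the steps of these episodes, $t$ is the start of the episode containing $\tau$, and $M$ is a sum of martingale differences bounded by $1$.

Lemma 9 with $\theta=\alpha/(2n+2)$ gives $M\le\alpha E/2+Cn\iota/\alpha$. In an episode of length $i$,
$$\|\phi_\tau\|^2_{\Lambda_t^{-1}}\le2\log\big(1+\|\phi_\tau\|^2_{\Lambda_t^{-1}}\big)\le2\log\frac{\det\Lambda_{t+i}}{\det\Lambda_t}.$$
Cauchy–Schwarz over the episodes now gives $\alpha E\lesssim n\sqrt{\ell Ed\iota}+n\iota/\alpha$. Hence $E\lesssim n^2\ell d\iota/\alpha^2$. The number of exploration steps is at most $(E+1)(n+1)\lesssim d\ell^3L^5\iota^4$, and (5) finishes the proof. ∎

### C.4 Proof of Lemma 3

In both cases $e_t\le2e_\tau$. If $\tau<t$, this holds because $\Lambda_t\succeq\Lambda_\tau$. Otherwise it follows from line 2 and Lemma 10(b). By Lemma 1,
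$$X_{\tau,i+1}(x)\ge\min\Big\{1,\ \max_a\,(e_\tau+PX_{\tau,i})(x,a)\Big\}.\tag{7}$$
The test in line 1 did not trigger at time $\tau$. Therefore
$$X_{\tau,i}(x_\tau)\le\alpha\quad\text{and}\quad(e_\tau+PX_{\tau,i})(x_\tau,a)\le\alpha\qquad\text{for all }i\le n\text{ and all }a.\tag{8}$$
In particular $e_t(x_\tau,a)\le2\alpha$.

We claim that $|F_i-\bar F|\le L(4X_{\tau,i}+\gamma^i)$ on $\mathcal S$. This holds for $i=0$. Inserting the clipping of (3) into (6) changes nothing, so Lemma 1 and the induction hypothesis give
$$\begin{aligned}|F_{i+1}-\bar F|&\le\min\Big\{L,\ \max_a\big((1+L)e_t+\gamma P|F_i-\bar F|\big)\Big\}\\&\le\min\Big\{L,\ 4L\max_a\,(e_\tau+PX_{\tau,i})\Big\}+L\gamma^{i+1}.\end{aligned}$$
Now (7) completes the induction. Finally, $\gamma^{n-1}\le2e^{-\iota}\le\alpha$ by (5). By (8), both quantities in the lemma are at most $5L\alpha=\kappa/8$. ∎

### C.5 Proof of Lemma 4

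Write $p=p(z)$. The target never increases. So at a regular step $\tau<t$, Lemmas 1 and 3, applied to the plan used at $\tau$, give $\rho(x_\tau,a_\tau)\ge p^\top f_\tau-2\alpha$.

Let $u_\tau=-p^\top\xi_\tau$ on regular steps and $u_\tau=1$ on all other steps. Then, for every $\tau<t$,
$$\Delta(x_\tau,a_\tau)\le\bar W(x_\tau)-\gamma\bar W(x_{\tau+1})+2\kappa+u_\tau+\varepsilon_\tau,\tag{9}$$
where
$$\varepsilon_\tau=\gamma\big(\bar W(x_{\tau+1})-P\bar W(x_\tau,a_\tau)\big)+\mathbf 1\{\tau\text{ regular}\}\,p^\top(\xi_\tau-f_\tau)$$
is a martingale difference bounded by $L+2$.

Divide time into consecutive windows of length $L$. In each window, let $\tau_0$ be the first time with $\bar W(x_{\tau_0})\le2R$. Set $\chi_\tau=\gamma^{\tau-\tau_0}$ for $\tau\ge\tau_0$ in that window, and $\chi_\tau=0$ otherwise. The weight $\chi_\tau$ is determined by the history up to $x_\tau$. It is at least $\gamma^L\ge1/4$ whenever $\bar W(x_\tau)\le2R$. Multiply (9) by $\chi_\tau$ and sum over $\tau<t$.

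*The terms in $\bar W$* telescope to at most $\bar W(x_{\tau_0})\le2R$ per window.

*The terms $u_\tau$.* The counters move only on regular steps, where
$$-\xi_{\tau,j}\le q_{\tau+1,j}-q_{\tau,j}+\mathbf 1\{\text{overflow}\}.$$
So the sum of $u_\tau$ over any interval is at most $R$ plus the number of overflow, detour and exploration steps in that interval. By summation by parts, $\sum\chi_\tau u_\tau$ over a window is a convex combination of partial sums starting at $\tau_0$. By Lemma 2, the total is at most $R(T/L+1)+m_t+\sqrt T$.

*The martingale* $\sum\chi_\tau\varepsilon_\tau$ is at most $CL\sqrt{T\iota}$ for all $t,z,J$. This follows from Lemma 9 with $\theta=\sqrt{\iota/T}/(L+2)$ and a union bound over $(z,J)$.

Since $\Delta\ge0$ and $R/L=\kappa$, the sum in the lemma is at most
$$4\big(5\kappa T+3R+m_t+\sqrt T+CL\sqrt{T\iota}\big).$$
By (5), this is $O(\kappa T+m_t)$. ∎

### C.6 Proof of Lemma 5

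The constant function $U_{N+1}$ has no regression noise, so its error is at most $D\sqrt d\,\|\phi\|_{\Sigma_t^{-1}}\le\Gamma_t$.

For $h\le N$, let $\bar V\ge\bar W$ solve (6) with payoff $G_h(\cdot,s)$. Define
$$\bar U=\min\{(1-\kappa)\bar W,\,D\},\qquad Z=\bar V-(1-\kappa)\bar W,\qquad Y=\min\{Z,D\}.$$
Then $\Psi(\bar V,\bar W)=\bar U+Y$ and $Z\ge\kappa\bar W$. We apply Lemma 12 separately to $\bar U$ and $U-\bar U$. This requires bounds on
$$A_t(F)=\sum_{\tau<t}\big(PF(x_\tau,a_\tau)-F(x_\tau)\big)_+.$$

*The deterministic part.* If $\bar U(x)=D$, then $P\bar U(x,a)\le\bar U(x)$. Otherwise (6) gives
$$P\bar U(x,a)\le(1-\kappa)\gamma P\bar W(x,a)+D/L\le\bar U(x)+3.$$
Hence $A_t(\bar U)\le3T$. There are at most $9T$ possible functions $\bar U$, so Lemma 12 and (5) give
$$|(\tilde P_t-P)\bar U|\lesssim\sqrt{HT\iota}\;\|\phi\|_{\Sigma_t^{-1}}.\tag{10}$$

*The remainder.* If $Y(x)=D$, then $PY(x,a)\le Y(x)$. Otherwise $Y(x)=Z(x)<D$, and thus $\bar W(x)\le D/\kappa\le2R$. At $(x,a)$ we have
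$$\gamma P\bar V\le\bar V-\rho+\kappa,\qquad \gamma P\bar W=\bar W-\rho+\kappa-\Delta.$$
Subtracting $1-\kappa$ times the second relation from the first gives $\gamma PZ\le Z+2\kappa+\Delta$. Also $PY\le\gamma PZ+D/L$ and $D/L\le\kappa$. In all cases, therefore,
$$\big(PY(x,a)-Y(x)\big)_+\le3\kappa+\Delta(x,a)\,\mathbf 1\{\bar W(x)\le2R\}.$$

Let $\tau<t$ be a non-exploration step. By Lemma 3 and the Lipschitz property of $\Psi$, the function $|U-\bar U-Y|$ is at most $\kappa$ at $x_\tau$. Its mean under $P(\cdot|x_\tau,a_\tau)$ is also at most $\kappa$. An exploration step contributes at most $3D$ to $A_t(U-\bar U)$. Lemmas 2 and 4 and (5) yield
$$A_t(U-\bar U)\le A_t(Y)+2\kappa T+3D\sqrt T\lesssim\kappa T+m_t.$$

The functions $U-\bar U$ lie in a deterministic class bounded by $2D$, with a $T^{-2}$-cover of size $9T\mathcal N$. Since $\log(T\mathcal N/\delta)\lesssim\ell$ and $\ell\kappa=1$, Lemma 12 and (5) give
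$$|(\tilde P_t-P)(U-\bar U)|\lesssim\sqrt{H(T+\ell m_t)}\;\|\phi\|_{\Sigma_t^{-1}}.\tag{11}$$
Add (10) and (11), and take $C_2$ large enough. ∎

### C.7 Proof of Lemma 6

Consider a plan with $J\le J_r^*$, and let $v_s^*=\lambda(s)^\top(v_r^*,v_g^*)$. Since $\lambda(s)\ge0$ and $\|\lambda(s)\|_1\le2$, this function takes values in $[0,D]$. Moreover $\|\lambda(s\oplus\xi)-\lambda(s)\|_1\le4/N$, so $v^*_{s\oplus\xi}\ge v_s^*-4/K$.

Suppose $U_{h+1}(\cdot,s)\ge v_s^*$ for all $s$, which holds for $h=N$. Lemmas 1 and 5 and equation (1) give
$$\max_aQ_h(x,s,a)\ge\sum_a\pi^*(a|x)\big[\lambda(s)^\top(r-J,\ g-b)+Pv_s^*\big](x,a)\ge v_s^*(x).$$
By (4), $U_h(\cdot,s)\ge G_h(\cdot,s)\ge v_s^*$. By induction, $\max_aQ_h\ge0$ everywhere in such a plan.

So line 3 lowers $J$ only when $J>J_r^*$. Since $J_r^*\in[0,1]$, this proves the first claim. At a regular step with $\max_aQ_h<0$ we would have $V_h=G_h=0$. Line 3 would then have stopped only because $J=0\le J_r^*$, which contradicts the inequality just proved. ∎

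### C.8 Proof of Lemma 7

Let $v_t=V_h(x_t,s_t)$, for the plan and stage used at time $t$. Define $y_1=0$ and
$$y_{t+1}=\begin{cases}U_{h+1}(x_{t+1},s_{t+1})&\text{on a regular step},\\ V_h(x_{t+1},s_t)\,\mathbf 1\{\text{no jump}\}&\text{on a detour step}.\end{cases}$$
On exploration steps put $v_t=y_{t+1}=0$.

*One-step bounds.* On a regular step, Lemmas 5 and 6 give
$$v_t\le Q_h(x_t,s_t,a_t)\le\mathcal L_t+\mathbb E_ty_{t+1}+2\Gamma(x_t,a_t)+4/K.\tag{12}$$
On a detour step, $v_t=F_n(x_t)$ exceeds the payoff in (3), and $\mathbb E_ty_{t+1}=\gamma PF_n(x_t,a_t)$. Lemmas 1 and 3 give
$$v_t\le\mathcal L_t-\kappa+\gamma PF_{n-1}(x_t,a_t)+2L\alpha\le\mathcal L_t+\mathbb E_ty_{t+1}-\kappa/2.\tag{13}$$

*Changes of plan.* Let $c_t=(y_t-v_t)_+$. If the plan is unchanged, then $c_t=0$ because $U\le V$. If the old plan is dropped in line 3, then $y_t=0$, so again $c_t=0$. Reaching $h=N+1$ costs at most $D$ and happens at most $T/N$ times. A doubled determinant costs at most $L$ and happens $O(d\iota)$ times, by Lemmas 10(b) and 12.

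The start of an exploration episode costs at most $L\le n$, and Section C.3 shows that $(E+1)(n+1)\le\sqrt T$. After an exploration step $y_t=0$. Altogether $\sum_tc_t\lesssim N$.

Summing (12) and (13), and using $T/K\le N$ and $y_{T'+1}\le L$, we obtain
$$-\sum_t\mathcal L_t\le2B+CN-\kappa T_d/2+\sum_t(\mathbb E_ty_{t+1}-y_{t+1}).\tag{14}$$

*The martingale.* Apply Lemma 11 to $\bar y_{t+1}=y_{t+1}\mathbf 1\{t\text{ regular}\}\in[0,2D]$, with $\bar y_1=0$. On regular steps, (12) gives
$$(\bar y_t-\mathbb E_t\bar y_{t+1})_+\le c_t+6+2\Gamma(x_t,a_t).$$
On other steps the left side is at most $2D$. Hence
$$\sum_{t\text{ regular}}\mathrm{Var}_t(y_{t+1})\lesssim H(T+B+N)+H^2(T_d+\sqrt T+\iota).$$
Detour steps contribute variance at most $L^2T_d$. Lemma 9 with $\theta=1/N$ now bounds the last sum in (14) by $C(N\iota+B+L^2T_d/N)$. ∎

### C.9 Proof of Lemma 8

Let $\tilde\xi_t=\xi_t$ on regular steps, $\tilde\xi_t=L\xi_t\mathbf 1\{\text{jump}\}$ on detour steps, and $\tilde\xi_t=0$ on exploration steps. Then $\mathbb E_t\tilde\xi_t=f_t$. Also $z_{t+1}=[z_t+\eta_t]_0^N$ with $\eta_t=(\tilde\xi_{t,2}-\tilde\xi_{t,1})/2$.

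Choose $z^\circ\in\{0,N\}$ so that $p(z^\circ)$ is the $j$-th unit vector. Since projection is nonexpansive,
$$N\big(p(z_t)-p(z^\circ)\big)^\top\tilde\xi_t=-2\eta_t(z_t-z^\circ)\le(z_t-z^\circ)^2-(z_{t+1}-z^\circ)^2+\eta_t^2.$$
On a regular step, checking the interior and the two boundary cases in each coordinate gives
$$q_t^\top\xi_t\le1+\tfrac12\big(\|q_t\|^2-\|q_{t+1}\|^2\big)-R\,\mathbf 1\{\text{overflow}\}.$$
Let $\zeta_t=(p(z_t)-p(z^\circ))^\top\tilde\xi_t+\mathbf 1\{t\text{ regular}\}\,q_t^\top\xi_t/N$. Summing the two displays,
$$\sum_t\zeta_t\le N+(2T+L^2T_d-RT_o)/N.$$
We have $\mathbb E_t\zeta_t=\mathcal L_t-f_{t,j}$. Moreover $|\zeta_t|\le3$ on regular steps and $|\zeta_t|\le2L$ on detour steps. Lemma 9 with $\theta=1/N$, together with $T/N\le N$, proves the claim. ∎

### C.10 Proof of Theorem 1

Let $m=T_d+T_o$. By (5), $\kappa/2-CL^2/N\ge R/N$. Adding Lemmas 7 and 8 therefore gives, for $j=1,2$,
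$$-\sum_tf_{t,j}\le C(N\iota+B)-Rm/N.$$
By line 2, Lemma 10(b) and Lemma 12,
$$B\le\sqrt2\,C_2\sqrt{H(T\iota+\ell m)}\sum_t\omega_t\lesssim d\iota^{3/2}\sqrt{HT}+d\iota\sqrt{H\ell m}.$$
The negative term absorbs the dependence on $m$:
$$Cd\iota\sqrt{H\ell m}-\frac{Rm}N\le\frac{C^2d^2\iota^2H\ell N}{4R}=\frac{C^2}4\,d\iota^2N.$$
Thus $-\sum_tf_{t,j}\lesssim d\iota^2\sqrt{HT}$.

At a non-exploration step, Lemmas 1, 6 and 10(b) give
$$J_r^*-r(x_t,a_t)\le-f_{t,1}+1/K+3\sqrt d\,\|\phi_t\|_{\Lambda_t^{-1}},\qquad b-g(x_t,a_t)\le-f_{t,2}+3\sqrt d\,\|\phi_t\|_{\Lambda_t^{-1}}.$$
The additional terms sum to $O(\sqrt{HT}+d\sqrt{T\iota})$. Exploration steps add at most $\sqrt T$. All concentration events are uniform in time, so the bounds hold for all $T'\le T$ at once. ∎

### C.11 Supporting Results

The first lemma is a standard form of Freedman's inequality. It follows from Ville's inequality and $e^y\le1+y+y^2$ for $y\le1$.

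**Lemma 9.** *Let $\varepsilon_\tau$ be martingale differences with $|\varepsilon_\tau|\le c$, and let $0<\theta\le1/c$. With probability $1-\delta'$, for all $t$,*
$$\sum_{\tau<t}\varepsilon_\tau\le\theta\sum_{\tau<t}\mathbb E_\tau\varepsilon_\tau^2+\log(1/\delta')/\theta.$$

**Lemma 10.** (a) (Jin et al., 2020, Lemma D.4.) *Let a deterministic class of functions bounded by $c$ have a sup-norm $\epsilon$-cover of size $\mathcal N$. With probability $1-\delta'$, for all $t$ and all $F$ in the class,*
$$\Big\|\sum_{\tau<t}\phi_\tau\big(F(x_{\tau+1})-PF(x_\tau,a_\tau)\big)\Big\|^2_{\Lambda_t^{-1}}\le4c^2\Big(\frac d2\log(t+1)+\log\frac{\mathcal N}{\delta'}\Big)+8t^2\epsilon^2.$$

(b) (Abbasi-Yadkori et al., 2011, Lemmas 11 and 12.) *We have $\sum_{t\le T}\|\phi_t\|^2_{\Lambda_t^{-1}}\le2\log\det\Lambda_{T+1}\le2d\log(T+1)$. If $M'\succeq M\succ0$, then $\|y\|^2_{M^{-1}}\le\frac{\det M'}{\det M}\|y\|^2_{M'^{-1}}$ for all $y$.*

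**Lemma 11.** *Let $y_\tau\in[0,c]$ be adapted. With probability $1-\delta'$, for all $t$,*
$$\sum_{\tau<t}\mathrm{Var}_\tau(y_{\tau+1})\le4c\sum_{\tau<t}(y_\tau-\mathbb E_\tau y_{\tau+1})_++2c^2+16c^2\log(1/\delta').$$

*Proof.* We have
$$\mathrm{Var}_\tau(y_{\tau+1})\le(\mathbb E_\tau y_{\tau+1}^2-y_{\tau+1}^2)+(y_{\tau+1}^2-y_\tau^2)+2c\,(y_\tau-\mathbb E_\tau y_{\tau+1})_+.$$
The middle terms sum to at most $c^2$. The first term has conditional variance at most $4c^2\,\mathrm{Var}_\tau(y_{\tau+1})$, because squaring is $2c$-Lipschitz on $[0,c]$. Apply Lemma 9 with $\theta=1/(8c^2)$ and rearrange. ∎

**Lemma 12.** *The weights satisfy $\sum_{t\le T}\omega_t\le2\log\det\Sigma_{T+1}\le4d\log(T+1)$.*

*Moreover, let a deterministic class of functions bounded by $c\ge1$ have a $T^{-2}$-cover of size $\mathcal N'$, and put $\ell'=\log(20T\mathcal N'/\delta)$. With probability $1-\delta/10$, for all $t\le T$ and all $F$ in the class,*
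$$|(\tilde P_t-P)F|\lesssim\Big(\sqrt{c\,\ell'A_t(F)}+c\,\ell'+c\sqrt d\Big)\|\phi\|_{\Sigma_t^{-1}},$$
*where $A_t(F)=\sum_{\tau<t}(PF(x_\tau,a_\tau)-F(x_\tau))_+$.*

*Proof.* We have $\det\Sigma_{t+1}=(1+\omega_t)\det\Sigma_t$ and $\omega_t\le1$. Also $\omega_t\ge\|\phi_t\|\,\|\Sigma_t\|^{-1/2}$, so $\|\Sigma_{t+1}\|\le\|\Sigma_t\|+\|\Sigma_t\|^{1/2}$. Hence $\|\Sigma_t\|\le t^2$, and the first claim follows.

Fix $F$ in the cover, which we may take to be bounded by $c$. Put
$$\varepsilon_\tau=F(x_{\tau+1})-PF(x_\tau,a_\tau),\qquad S_t=\sum_{\tau<t}\phi_\tau\varepsilon_\tau/\omega_\tau,\qquad \mathcal V_t=\sum_{\tau<t}\mathbb E_\tau\varepsilon_\tau^2.$$
For $k\ge4c$, let $\psi_t=(k^2+\|S_t\|^2_{\Sigma_t^{-1}})^{1/2}$. The vector $\phi_t/\omega_t$ has unit $\Sigma_t^{-1}$-norm, and $\Sigma_{t+1}\succeq\Sigma_t$. Concavity of the square root therefore gives
$$\psi_{t+1}-\psi_t\le\nu_t\varepsilon_t+\varepsilon_t^2/(2k),\qquad \nu_t=\frac{S_t^\top\Sigma_t^{-1}\phi_t}{\omega_t\psi_t}\in[-1,1].$$
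The right side has size at most $\frac54|\varepsilon_t|\le k$. Using $e^y\le1+y+y^2$,
$$\mathbb E_t\exp\big((\psi_{t+1}-\psi_t)/k\big)\le\exp\big(3\,\mathbb E_t\varepsilon_t^2/k^2\big).$$
By Ville's inequality, with probability $1-e^{-\ell'}$, for all $t$,
$$\|S_t\|_{\Sigma_t^{-1}}\le k(1+\ell')+3\mathcal V_t/k.$$

Take a union bound over $k=4c\cdot2^j$ for $0\le j\le\log_2T$. Since $\mathcal V_t\le c^2T$, we may choose the smallest such $k$ that is at least $\sqrt{\mathcal V_t/\ell'}$. This gives $\|S_t\|_{\Sigma_t^{-1}}\lesssim\sqrt{\ell'\mathcal V_t}+c\ell'$.

Lemma 11, applied to $c-F(x_\tau)\in[0,2c]$, gives $\mathcal V_t\lesssim cA_t(F)+c^2\ell'$ with probability $1-e^{-\ell'}$. Over the whole cover we have used at most $2T\mathcal N'$ events, so they all hold with probability $1-\delta/10$.

Passing from the cover to any function of the class changes $\|S_t\|_{\Sigma_t^{-1}}$ and $A_t$ by at most $2/T$ each. Finally, $(\tilde P_t-P)F=\phi^\top\Sigma_t^{-1}(S_t-w(F))$ and $\|w(F)\|\le c\sqrt d$. Cauchy–Schwarz completes the proof. ∎

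## D Proof of Theorem 2

We use the two-state construction of Wu et al. (2022). Let $k=d-2$ and $\epsilon=1/(16\sqrt{HT})$, so that $k\epsilon\le1/(2H)$. Take $\mathcal S=\{0,1\}$, $x_1=0$, $\mathcal A=\{\pm1\}^k$ and $r(x,a)=g(x,a)=x$. For $\vartheta\in\{\pm\epsilon\}^k$, set
$$P(1|0,a)=1/H+a^\top\vartheta,\qquad P(0|1,a)=1/H.$$

*Assumption 2.* Use $\phi(0,a)=(1,0,a/\sqrt k)/\sqrt2$, $\phi(1,a)=\theta_r=\theta_g=(0,1,0)$, and
$$\mu(1)=\big(\sqrt2/H,\ 1-1/H,\ \sqrt{2k}\,\vartheta\big),\qquad \mu(0)=\big(\sqrt2(1-1/H),\ 1/H,\ -\sqrt{2k}\,\vartheta\big).$$
Then $\|w(F)\|^2\le(3+8k^2\epsilon^2)\|F\|_\infty^2\le d\|F\|_\infty^2$.

*Assumption 1.* Let $\eta=(2/H+k\epsilon)^{-1}\in[2H/5,H/2]$. The policy $a=\mathrm{sign}(\vartheta)$ satisfies (1) with $v(x)=\eta x$ and gain $J^*=\eta(1/H+k\epsilon)$. This gain does not depend on $\vartheta$. Set $b=J^*$, so that regret and violation coincide.

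A direct calculation gives
$$J^*-r(x,a)+v(x)-Pv(x,a)=2\eta\epsilon\,\mathbf 1\{x=0\}\,\#\{i:a_i\ne\mathrm{sign}(\vartheta_i)\}.$$
In particular this policy is optimal. Let $M_i$ count the visits to state $0$ at which coordinate $i$ of the action is wrong. Summing the display and using $v\ge v(x_1)=0$,
$$\mathbb E_\vartheta\mathrm{Regret}(T)\ge2\eta\epsilon\sum_i\mathbb E_\vartheta M_i.$$

Since $P(1|0,a)\le3/(2H)$ and $H\ge3$, induction gives $\Pr(x_t=1)\le3/5$. So state $0$ is visited at least $2T/5$ times in expectation.

Let $\vartheta'$ differ from $\vartheta$ only in coordinate $i$. The bound $\mathrm{KL}(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(u'))\le(u-u')^2/(u'(1-u'))$ and the chain rule bound the divergence between the two trajectory laws by $16\epsilon^2HT=1/16$. By Pinsker's inequality, their total variation distance is at most $1/5$.

At each visit to state $0$, coordinate $i$ is wrong for exactly one of $\vartheta,\vartheta'$. Hence
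$$\mathbb E_\vartheta M_i+\mathbb E_{\vartheta'}M_i\ge2T/5-T/5=T/5.$$
Averaging over $\vartheta$, some instance has expected regret at least
$$2\eta\epsilon kT/10\ge k\sqrt{HT}/200\ge d\sqrt{HT}/400.\qquad∎$$
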